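# Sharp Input-to-State Stability and Scalability of the Wang-Elia Algorithm for Distributed Consensus Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bin, Notarnicola and Parisini proved that the Wang-Elia algorithm is input-to-state stable (ISS) in the Euclidean norm if the global cost is strongly convex and the stepsize is small. We replace strong convexity by an error bound, which is also necessary, and obtain an ISS estimate in every $\ell^p$ norm. For $p=2$, its stepsize range, rate and gains are optimal up to absolute factors. We then consider networks with given bounds on the spectral gap and the weighted degrees, and find the exponent $p^\star$ such that the estimate is uniform in the number $N$ of agents exactly when $p<p^\star$. For larger $p$, the worst-case gain is $N^{1/p^\star-1/p}$ up to logarithmic factors, and no choice of stepsize avoids this growth. For small weights, $p^\star$ exceeds $4$ and tends to $4$ as the gap closes.

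## I. Introduction

### A. Problem Overview and Literature Review

A group of $N$ agents, linked by a connected undirected graph, has to agree on a solution of

$$\min_{\theta\in\mathbb R}\ F(\theta):=\frac1N\sum_{i=1}^N f_i(\theta), \tag{1}$$

where $f_i$ is private to agent $i$. As in [1], the variable is scalar. Vectors are treated in Section IV-E.

Wang and Elia [2] proposed a proportional-integral algorithm for (1) that works from any initial state. Its continuous-time form was analyzed by passivity in [3]. Bin, Notarnicola and Parisini [1, Theorem 1] proved that the discrete-time algorithm is exponentially ISS with respect to additive perturbations when the gradients are Lipschitz and $F$ is strongly convex.

That theorem leaves the size of the effects open. Its stepsize range shrinks with $N$ and with the condition number, and its overshoot constant is at least $\sqrt N$. Its gain for zero-average perturbations diverges as the stepsize vanishes. Moreover, when every agent is perturbed, passing from a Euclidean estimate to the error of one agent costs a factor $\sqrt N$.

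For the unperturbed algorithm, linear convergence is known under metric subregularity with convex local costs [4], and under a restricted secant inequality [5]. Yi et al. [6] treat a related primal-dual method, which needs initialization, under the Polyak-Łojasiewicz condition. Their stepsize does not depend on the constant in that condition. Robustness has also been studied for gradient tracking [7], self-healing methods [8] and centralized gradient descent [9]. The demand that ISS bounds for individual agents be uniform in $N$ comes from [10]; see [11], [12] for consensus dynamics. We know of no earlier work that determines the ISS gains of the Wang-Elia algorithm or their growth with $N$.

### B. Contribution

Theorem 1 strengthens [1, Theorem 1]. It gives a necessary and sufficient condition on $F$ for exponential ISS with linear gains, and it holds in every $\ell^p$ norm. For $p=2$, each of its constants has a matching lower bound.

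Theorem 2 determines, for $p\ge2$, when these constants can be made independent of $N$. It also gives the exact growth exponent when they cannot. In particular, a spectral gap does not prevent the error of a single agent from growing polynomially in $N$. Proposition 1 shows that a smaller integral gain reduces this growth to at most logarithmic.

### C. Notation

Let $\mathbf 1:=(1,\dots,1)$ and $\Pi:=I-\mathbf 1\mathbf 1^\top/N$. The *average* and the *dispersion* of $\chi\in\mathbb C^N$ are $\chi_{\rm m}:=\mathbf 1^\top\chi/N$ and $\chi_\perp:=\Pi\chi$. We use the normalized norms

$$\|\chi\|_p:=\Big(\frac1N\sum_i|\chi_i|^p\Big)^{1/p},\qquad \|\chi\|_\infty:=\max_i|\chi_i|,$$

and the induced operator norms. Thus $|\chi_{\rm m}|\le\|\chi\|_p$, $\|\Pi\|_p\le2$, and

$$\|\chi\|_{p'}\le\|\chi\|_p\le N^{1/p'-1/p}\|\chi\|_{p'}\qquad(p'\le p). \tag{2}$$

The distance from $\theta$ to a set $\Theta$ is $|\theta|_\Theta$. For signals, a superscript denotes time and $^+$ the next value.

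We set $\omega:=e^{\mathrm i\pi/3}$, so that $1-\bar\omega=\omega$. Every complex number is uniquely of the form $x+\bar\omega z$ with $x,z$ real, and

$$|x+\bar\omega z|^2=x^2+xz+z^2,\qquad |x|\le\tfrac2{\sqrt3}|x+\bar\omega z|\le\tfrac76|x+\bar\omega z|. \tag{3}$$

## II. The Wang-Elia Algorithm in $\ell^p$ Norms

### A. The Perturbed Algorithm

The system studied in [1] is

$$x^+=(I-K)x-Kz-\gamma\Phi(x)+w,\qquad z^+=z+Kx+\nu. \tag{4}$$

Here $x,z\in\mathbb R^N$ have arbitrary initial values, $\Phi(x):=(\nabla f_i(x_i))_i$, $\gamma>0$ is the stepsize, and $w,\nu$ are perturbations. The matrix $K$ is a Laplacian of the graph with positive edge weights, and

$$K=K^\top,\qquad \ker K=\operatorname{span}\mathbf 1,\qquad \sigma(K)\subset[0,1). \tag{5}$$

In the variable $y:=x+\bar\omega z$, system (4) is equivalent to

$$y^+=Ay-\gamma\Phi(x)+w+\bar\omega\nu,\qquad A:=I-\omega K. \tag{6}$$

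Fix $p\in[1,\infty]$. The network enters our estimate only through constants $M\ge1$ and $h\in(0,1)$ such that

$$\|A^t\Pi\|_p\le M(1-h)^t\quad\text{for all }t\ge0. \tag{7}$$

We write $\Gamma:=M/h$.

Such constants always exist. Let $g$ be the minimum of $\lambda(1-\lambda)$ over the nonzero eigenvalues of $K$. The matrix $A$ is normal, and $|1-\omega\lambda|^2=1-\lambda(1-\lambda)$ for real $\lambda$. Hence, for $p=2$, we may take $M=1$ and $h=g/2$. For other $p$, (2) allows $M=N^{|1/2-1/p|}$ with the same $h$.

The eigenvalues of the linear dispersion dynamics are thus $1-\lambda e^{\pm\mathrm i\pi/3}$. They are stated to be real in [1, Section IV-C], but that paper only needs them to lie in the open unit disk, which they do.

### B. Standing Assumptions

**Assumption 1.** *Each $f_i$ is differentiable with $\ell$-Lipschitz gradient, and $\Theta:=\arg\min F$ is nonempty.*

**Assumption 2.** *There is $\mu\in(0,\ell]$ such that $|\nabla F(\theta)|\ge\mu|\theta|_\Theta$ for all $\theta$.*

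We write $\kappa:=\ell/\mu$. Assumption 2 is the classical error bound; see [13] for its relation to the Polyak-Łojasiewicz condition. It holds if $F$ is $\mu$-strongly convex, but it requires neither convexity nor a unique minimizer.

### C. The Optimal Steady-State Locus

Let $K^\dagger$ be the pseudoinverse of $K$, and define

$$\zeta(\theta):=-\gamma K^\dagger\Phi(\mathbf 1\theta),\qquad \mathcal A^\star:=\{(\mathbf 1\theta,\ \zeta(\theta)+\mathbf 1c):\theta\in\Theta,\ c\in\mathbb R\}.$$

An unperturbed equilibrium is characterized by $Kx=0$ and $Kz=-\gamma\Phi(x)$. Under Assumption 2 every critical point of $F$ is a minimizer, so $\mathcal A^\star$ is the set of all equilibria, as in [1]. We measure the distance to it by

$$|(x,z)|_{\mathcal A^\star}:=\inf_{\theta\in\Theta}\Big\{|x_{\rm m}-\theta|+\big\|x_\perp+\bar\omega(z_\perp-\zeta(\theta))\big\|_p\Big\}.$$

By (3), this is equivalent, with absolute constants, to the normalized $\ell^p$ distance. For $p=2$ it lies within a factor $2$ of $N^{-1/2}$ times the distance used in [1].

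### D. Main Results and Discussion

Put $\delta:=w_\perp+\bar\omega\nu_\perp$. We seek $\alpha,\rho,\tau>0$ and $r\in[0,1)$ such that all solutions of (4) satisfy, for all $t\ge0$,

$$|(x^t,z^t)|_{\mathcal A^\star}\le\alpha r^t|(x^0,z^0)|_{\mathcal A^\star}+\rho\max_{k<t}|w_{\rm m}^k|+\tau\max_{k<t}\|\delta^k\|_p. \tag{8}$$

Empty maxima are zero.

**Theorem 1.** *Suppose that Assumption 1, (5) and (7) hold, with $p\in[1,\infty]$.*

*(i) If Assumption 2 holds and $\varepsilon:=\gamma\ell\Gamma\le1/6$, then (8) holds with*

$$\alpha=(1+4\varepsilon)M,\qquad r=1-(1-2\varepsilon^2)\gamma\mu,\qquad \rho=\frac{1+3\varepsilon}{\gamma\mu},\qquad \tau=4\kappa\Gamma.$$

*(ii) Conversely, if (8) holds for some $\gamma>0$ and some constants, then $|\nabla F(\theta)|\ge|\theta|_\Theta/(\gamma\rho)$ for all $\theta$. In particular, Assumption 2 holds.*

The proof is in Section IV. The boundedness claims of [1] follow as well. If $\Theta$ is bounded, then bounded perturbations keep $x$ and $z_\perp$ bounded. Since $z_{\rm m}^+=z_{\rm m}+\nu_{\rm m}$, the average $z_{\rm m}$ is bounded exactly when the partial sums of $\nu_{\rm m}$ are.

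The table compares the two theorems for $p=2$ and $\mu$-strongly convex $F$. The last column is proved in Section VI-A.

| | Proof in [1] | Theorem 1 | Worst-case limit |
|---|---|---|---|
| stepsize bound | at most $g/(16\kappa N\ell)$ | $g/(12\ell)$ | $g/\ell$ |
| $\alpha$ | at least $\sqrt N$ | $1+4\varepsilon$ | $1$ |
| $r$ | $\sqrt{1-\gamma\mu/2}$ | $1-(1-2\varepsilon^2)\gamma\mu$ | $1-\gamma\mu$ |
| $\rho$ | $O(\gamma^{-1})$ | $(1+3\varepsilon)/(\gamma\mu)$ | $1/(\gamma\mu)$ |
| $\tau$ | $O(\gamma^{-1/2})$ | $8\kappa/g$ | $3\kappa/(7g)$ |

The first entry comes from the requirement $\gamma<c_0/(2c_{12})$ in [1]. In the notation used there, $c_0=\mu/2$ and $|B^\top PB|\ge2\sum_t(1-g)^t=2/g$.

We now let $N$ vary. For $0<a<d<1/2$, let $\mathcal K_N(a,d)$ be the set of Laplacians on $N$ nodes whose diagonal entries are at most $d$ and whose second smallest eigenvalue is at least $a$. Their nonzero eigenvalues lie in $[a,2d]$, so (5) holds. Define $u_0>0$ by $\cosh u_0=d/(d-a)$. For $s\in[0,1]$, let

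$$\lambda(s,u,\varphi):=d\Big(1-\frac{\cosh(su+\mathrm i\varphi)}{\cosh u}\Big),\qquad R(s):=\sup_{u\ge u_0,\ \varphi\in\mathbb R}|1-\omega\lambda(s,u,\varphi)|. \tag{9}$$

By Lemma 1 below, the equation $R(s)=1$ has a unique solution $s^\star\in(0,1)$. The *critical exponent* is

$$p^\star=p^\star(a,d):=\frac2{1-s^\star}.$$

**Theorem 2.** *Let $0<a<d<1/2$ and $N\ge3$. There are $c,C>0$, depending only on $(a,d)$, such that the following hold.*

*(i) If $2\le p<p^\star$, every $K\in\mathcal K_N(a,d)$ satisfies (7) with $M$ and $h$ depending only on $(a,d,p)$. The stepsize range and all constants in Theorem 1 are then independent of $N$.*

*(ii) If $p^\star\le p\le\infty$, every $K\in\mathcal K_N(a,d)$ satisfies (7) with $M=CN^{1/p^\star-1/p}\log N$ and $h=c/\log N$. Theorem 1 then gives $\tau=O(\kappa N^{1/p^\star-1/p}\log^2N)$.*

*(iii) For every $N\ge C$, there are $K\in\mathcal K_N(a,d)$ and convex quadratic costs, with $\ell=1$ and $c$-strongly convex $F$, such that for every $\gamma>0$ the estimate (8) requires*

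$$\tau\ge c\log N\quad\text{if }p=p^\star,\qquad\qquad \tau\ge cN^{1/p^\star-1/p}\quad\text{if }p>p^\star.$$

*(iv) If $d\le1/6$, then $p^\star(a,d)>4$ for every $a$, and $p^\star(a,d)\to4$ as $a\to0$.*

Parts (i), (ii) and (iv) are proved in Section V, and part (iii) in Section VI-B.

Quantization errors are bounded agent by agent, which corresponds to $p=\infty$. For $d\le1/6$ and a fixed spectral gap, the steady-state fourth moment of the agents' errors is then bounded uniformly in $N$. The largest error is $O(N^{1/4})$. No higher moment and no smaller exponent is valid for all values of the gap.

## III. Connections with Markov Operators and Integral Control

By (6), the integral action rotates the Laplacian through the angle $\pi/3$. The $\ell^p$ numerical range of a symmetric Markov generator lies in a sector of half-angle $\arcsin|1-2/p|$, by a theorem of Liskevich and Perelmuter [14]. Haase, Kunstmann and Vogt [15] prove this by reduction to two points. For $p\ge2$, the rotated sector stays in the closed right half-plane exactly when $p\le4$. This explains the limit in Theorem 2(iv).

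The sector takes no account of the spectral gap or of the time discretization. The ellipses $\varphi\mapsto\lambda(s,u,\varphi)$ capture both. Such ellipses are familiar from the $\ell^p$ spectra of homogeneous trees [16] and from numerical ranges of tridiagonal Toeplitz operators [17].

We borrow the two-point reduction and the geometry of trees from this literature, but we use none of its theorems. The additional steps are a concavity argument that brings in the spectral gap without loss (Lemma 2), and a family of finite networks that attains the resulting exponent.

The rotation disappears if the integral gain is lowered. The linear dynamics then splits into two first-order consensus iterations, which is the idea behind serial consensus [12].

**Proposition 1.** *Let $N\ge3$, let $K$ satisfy (5), and let $\lambda_2$ be its smallest nonzero eigenvalue. Replace the second equation of (4) by $z^+=z+\frac29Kx+\nu$. Then Theorem 1(i) holds for every $p\in[1,\infty]$, with an absolute constant $M$ and $h=\lambda_2/(6\log N)$. In particular, $\tau=O(\kappa\log N/\lambda_2)$.*

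*Proof.* The linear part of the modified system acts on $x+3z$ by $I-K/3$, and on $x+\frac32z$ by $I-2K/3$. If $B$ is either matrix, then $B$ is doubly stochastic. Together with (2), this gives

$$\|B^t\Pi\|_p\le\min\{2,\sqrt Ne^{-\lambda_2t/3}\}\le4e^{-\lambda_2t/(3\log N)}\le4(1-h)^t.$$

The middle step takes a geometric mean with weight $1/\log N$ on the second term.

Let $A$ now denote the linear part, viewed as a real-linear map of $x+\bar\omega z$. Since the change of coordinates is a fixed $2\times2$ matrix, $A$ satisfies (7) with an absolute $M$. It also commutes with $\Pi$ and satisfies (10) below. The proof of Theorem 1(i) uses no other property of $A$. ∎

## IV. Stability Analysis

This section proves Theorem 1. The subscript $p$ is omitted. The stepsize condition gives

$$M\gamma\ell=\varepsilon h,\qquad \gamma\mu\le\gamma\ell\le h/6.$$

### A. The Reduced Error Subsystem

For real $\chi$ we have

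$$A(\bar\omega\chi)=\bar\omega\chi-K\chi. \tag{10}$$

Hence $(I-A)(\bar\omega K^\dagger\chi)=\Pi\chi$, and so $\bar\omega K^\dagger\chi=\sum_{t\ge0}A^t\Pi\chi$. By (7), $\|K^\dagger\chi\|\le\Gamma\|\chi\|$. Therefore

$$\|\zeta(\theta)-\zeta(\theta')\|\le\varepsilon|\theta-\theta'|. \tag{11}$$

As in [6], we compare the integrator with its equilibrium value at the current average, rather than at a minimizer. Set

$$\theta:=x_{\rm m},\qquad \xi:=|\theta|_\Theta,\qquad \eta:=x_\perp+\bar\omega(z_\perp-\zeta(\theta)),\qquad e:=\Phi(x)-\Phi(\mathbf 1\theta).$$

From (6), (10) and $K\zeta(\theta)=-\gamma\Pi\Phi(\mathbf 1\theta)$, we obtain

$$\theta^+=\theta-\gamma\nabla F(\theta)-\gamma e_{\rm m}+w_{\rm m}, \tag{12a}$$

$$\eta^+=A\eta-\gamma\Pi e+\delta-\bar\omega\big(\zeta(\theta^+)-\zeta(\theta)\big). \tag{12b}$$

Inequality (11) also gives

$$|(x,z)|_{\mathcal A^\star}\le(1+\varepsilon)\xi+\|\eta\|,\qquad \xi+\|\eta\|\le(1+\varepsilon)|(x,z)|_{\mathcal A^\star}. \tag{13}$$

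Define the seminorm $\mathsf U(\chi):=\sup_{t\ge0}(1-h)^{-t}\|A^t\Pi\chi\|$. It satisfies

$$\|\Pi\chi\|\le\mathsf U(\chi)=\mathsf U(\Pi\chi)\le M\|\chi\|,\qquad \mathsf U(A\chi)\le(1-h)\mathsf U(\chi).$$

Write $U:=\mathsf U(\eta)$ and $G:=\gamma|\nabla F(\theta)|$. By (3) and the two assumptions,

$$|e_{\rm m}|\le\|e\|\le\ell\|x_\perp\|\le\tfrac76\ell U,\qquad \gamma\mu\xi\le G\le\gamma\ell\xi. \tag{14}$$

### B. The "Average" Subsystem

Suppose that $\theta\notin\Theta$, and let $\bar\theta$ be a nearest point of $\Theta$. By Assumption 2, $\nabla F$ has no zero on the segment from $\bar\theta$ to $\theta$ except $\bar\theta$. Since $F(\theta)>F(\bar\theta)$, the sign of $\nabla F(\theta)$ is that of $\theta-\bar\theta$. As $G\le\xi$, it follows that

$$|\theta-\gamma\nabla F(\theta)|_\Theta\le\xi-G.$$

This is also true for $\theta\in\Theta$. Thus (12a) and (14) yield

$$\xi^+\le\xi-G+\tfrac76\gamma\ell U+|w_{\rm m}|. \tag{15}$$

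### C. The "Dispersion" Subsystem

By (12a) and (14), $|\theta^+-\theta|\le G+\frac76\gamma\ell U+|w_{\rm m}|$. Applying $\mathsf U$ to (12b) and using (11), we get

$$U^+\le\big(1-h+\tfrac76(\varepsilon+\varepsilon^2)h\big)U+M\varepsilon(G+|w_{\rm m}|)+M\|\delta\|.$$

Since $\frac76(\varepsilon+\varepsilon^2)\le\frac{49}{216}<\frac14$,

$$U^+\le\big(1-\tfrac34h\big)U+M\varepsilon(G+|w_{\rm m}|)+M\|\delta\|. \tag{16}$$

The average drives (16) only through $G$, which is the quantity dissipated in (15). For this reason $\kappa$ does not restrict the stepsize.

### D. The Interconnection

Let $V:=\xi+(2\varepsilon/M)U$, and note that $2\varepsilon/M=2\gamma\ell/h$. From (15) and (16),

$$V^+-V\le-(1-2\varepsilon^2)G-\frac h6\cdot\frac{2\gamma\ell}hU+(1+2\varepsilon^2)|w_{\rm m}|+2\varepsilon\|\delta\|.$$

Because $G\ge\gamma\mu\xi$ and $h/6\ge\gamma\mu$, the first two terms sum to at most $-(1-r)V$.

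Fix $t$, and let $\bar w$ and $\bar\delta$ be the two maxima in (8). For $k\le t$,

$$\xi^k\le r^kV^0+Q,\qquad Q:=\frac{(1+2\varepsilon^2)\bar w+2\varepsilon\bar\delta}{(1-2\varepsilon^2)\gamma\mu}\le\frac{1+\varepsilon}{\gamma\mu}\bar w+\frac{36}{17}\kappa\Gamma\bar\delta. \tag{17}$$

Insert this in (16), using $M\varepsilon G\le\varepsilon^2h\xi$ and $r-(1-\frac34h)\ge h/2$. Summing the geometric series gives

$$U^t\le r^t(U^0+2\varepsilon^2V^0)+\tfrac43\big(\varepsilon^2Q+\Gamma\varepsilon\bar w+\Gamma\bar\delta\big).$$

Now $\Gamma\varepsilon\le\varepsilon^2/(\gamma\mu)$ and $\varepsilon+2\varepsilon^2\le\frac43\varepsilon$. Hence (13) gives

$$|(x^t,z^t)|_{\mathcal A^\star}\le r^t\big[(1+\tfrac43\varepsilon)V^0+U^0\big]+(1+\tfrac43\varepsilon)Q+\frac{4\varepsilon^2}{3\gamma\mu}\bar w+\frac43\Gamma\bar\delta. \tag{18}$$

It remains to bound three coefficients, using $1+\frac43\varepsilon\le\frac{11}9$.

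- We have $V^0\le\xi^0+2\varepsilon\|\eta^0\|$ and $U^0\le M\|\eta^0\|$. By (13), the bracket is at most $M(1+\frac{22}9\varepsilon)(1+\varepsilon)\le(1+4\varepsilon)M$ times the initial distance.
- The coefficient of $\bar w/(\gamma\mu)$ is at most $(1+\frac43\varepsilon)(1+\varepsilon)+\frac43\varepsilon^2\le1+3\varepsilon$.
- The coefficient of $\bar\delta$ is at most $(\frac{44}{17}+\frac43)\kappa\Gamma\le4\kappa\Gamma$.

This proves (i).

For (ii), take any $\theta\in\mathbb R$. The constant signals $x=\mathbf 1\theta$, $z=\zeta(\theta)$, $w=\gamma\nabla F(\theta)\mathbf 1$ and $\nu=0$ solve (4), with $\delta=0$. Letting $t\to\infty$ in (8) gives $|\theta|_\Theta\le\rho\gamma|\nabla F(\theta)|$. ∎

### E. Vector Decision Variables

Section IV-B used the order of the real line. In higher dimension it can be replaced by a descent argument, with the same stepsize range.

**Proposition 2.** *Let $\theta$ range over any Euclidean space, with Euclidean norms in place of moduli. Suppose that Assumption 1, (5) and (7) hold, that $\varepsilon\le1/6$, and that for some $\mu\in(0,\ell]$*

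$$\tfrac\mu2|\theta|_\Theta^2\le F(\theta)-\min F\le\tfrac1{2\mu}|\nabla F(\theta)|^2\quad\text{for all }\theta,$$

*as is the case for $\mu$-strongly convex $F$. Then (8) holds with $\alpha=3M\sqrt\kappa$, $r=1-\gamma\mu/4$, $\rho=4/(\gamma\mu)$ and $\tau=10\kappa\Gamma$.*

*Proof.* The bound (7) extends to vector entries. For $p<\infty$, pair all entries with one standard complex Gaussian vector, apply (7), and average the $p$-th powers. For $p=\infty$, pair them with an arbitrary unit vector. So (11)–(14) and (16) remain valid.

The descent lemma, with $\gamma\ell\le1$, gives

$$F(\theta^+)-F(\theta)\le-\tfrac\gamma2|\nabla F|^2+\tfrac\gamma2|e_{\rm m}-w_{\rm m}/\gamma|^2\le-\tfrac\gamma2|\nabla F|^2+\tfrac{49}{36}\gamma\ell^2U^2+|w_{\rm m}|^2/\gamma.$$

By convexity of the square, (16) implies

$$(U^+)^2\le(1-\tfrac34h)U^2+\frac{4M^2}h\big(\varepsilon^2G^2+\varepsilon^2|w_{\rm m}|^2+\|\delta\|^2\big).$$

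Thus $W:=F(\theta)-\min F+3\gamma\ell^2U^2/h$ satisfies

$$W^+-W\le-(\tfrac12-12\varepsilon^4)\gamma|\nabla F|^2-\tfrac89\gamma\ell^2U^2+\big(2|w_{\rm m}|^2+12\varepsilon^2\|\delta\|^2\big)/\gamma.$$

The two negative terms sum to at most $-\gamma\mu W/2$. Also $\xi^2\le2W/\mu$ and $W^0\le\frac12\ell M(\xi^0+\|\eta^0\|)^2$. Therefore, for $k\le t$,

$$\xi^k\le r^k\sqrt{\kappa M}\,(\xi^0+\|\eta^0\|)+\frac{3\bar w}{\gamma\mu}+7\kappa\Gamma\bar\delta.$$

Use this in place of (17). The derivation of (18) is unchanged and gives the stated constants. ∎

## V. Dependence on the Network Size

From here on, $c$ and $C$ denote positive constants that depend only on $(a,d)$ and may change from line to line. Put $b:=\bar\omega-d$. Then $|b|^2=1-d+d^2$, so $1-d<|b|<1$.

### A. The Critical Exponent

For fixed $s\in[0,1]$ and $\vartheta\in\mathbb R$, define $H_\vartheta$ on $[1,\infty)$ by

$$H_\vartheta(\cosh u):=\max_\varphi\operatorname{Re}\big(e^{-\mathrm i\vartheta}\cosh(su+\mathrm i\varphi)\big)=\sqrt{\cos^2\vartheta+\sinh^2(su)}.$$

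Since $|1-\omega\lambda(s,u,\varphi)|=|b+d\cosh(su+\mathrm i\varphi)/\cosh u|$, we have

$$R(s)=\sup_{\vartheta,\ u\ge u_0}\Big\{\operatorname{Re}(e^{-\mathrm i\vartheta}b)+d\,\frac{H_\vartheta(\cosh u)}{\cosh u}\Big\}. \tag{19}$$

**Lemma 1.** *There is a unique $s^\star\in(0,1)$ with $R(s^\star)=1$. Moreover, $R(s)\le1-c(s^\star-s)$ for $s\le s^\star$, and $R(s)>1$ for $s>s^\star$. For $s=s^\star$, the supremum in (9) is attained.*

*Proof.* Each expression in braces in (19) is continuous and convex in $s$, and is at most $|b|+d$. So $R$ is convex and lower semicontinuous on $[0,1]$, and hence continuous.

For $s=0$, the values of $\lambda$ lie in $[a,2d-a]\subset(0,1)$, so $R(0)<1$. Letting $u\to\infty$ in (19) gives $R(1)\ge|b|+d>1$. The claims on $s^\star$ and the two inequalities follow from convexity.

For $s<1$, the modulus in (9) tends to $|b|<1$ as $u\to\infty$, uniformly in $\varphi$. Attainment follows by compactness. ∎

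### B. The Upper Bounds

For $2\le p<\infty$ and $\|y\|_p=1$, write

$$[v,y]:=\frac1N\sum_iv_i\bar y_i|y_i|^{p-2}.$$

Then $[y,y]=1$, and $|[v,y]|\le\|v\|_p$ by Hölder's inequality.

**Lemma 2.** *Let $K\in\mathcal K_N(a,d)$, $2\le p<\infty$ and $s=1-2/p$. Every $y\in\mathbb C^N$ with $\|y\|_p=1$ satisfies*

$$|[Ay,y]|\le R(s)+a\cosh(u_0)\|y\|_2^2.$$

*Proof.* The function $H_\vartheta$ is nondecreasing, and $H_\vartheta(X)\le X$. We first show that it is concave. This is clear for $s=0$. For $s,u>0$,

$$H_\vartheta'(\cosh u)=s\cdot\frac{\sinh(su)}{\sinh u}\cdot\frac{\cosh(su)}{\sqrt{\cosh^2(su)-\sin^2\vartheta}}.$$

Both fractions are positive and nonincreasing in $u$. For the first, this follows from $s\coth(su)\le\coth u$. So $H_\vartheta$ is concave.

By continuity, we may assume that no entry of $y$ is zero. The matrix $P:=I-K/d$ is symmetric and stochastic, and $A=\omega(bI+dP)$. Set

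$$\chi_i:=|y_i|^{p/2},\qquad \pi_{ij}:=\frac{P_{ij}\chi_i\chi_j}N,\qquad u_{ij}:=\log\frac{\chi_i}{\chi_j},\qquad \varphi_{ij}:=\arg y_j-\arg y_i.$$

Then $y_j\bar y_i|y_i|^{p-2}=\chi_i\chi_je^{su_{ij}+\mathrm i\varphi_{ij}}$. Symmetrizing in $(i,j)$ gives

$$[Py,y]=\sum_{i,j}\pi_{ij}\cosh(su_{ij}+\mathrm i\varphi_{ij}),\qquad \sum_{i,j}\pi_{ij}\cosh u_{ij}=\|\chi\|_2^2=1.$$

Let $\beta:=\sum_{i,j}\pi_{ij}\in(0,1]$. By Jensen's inequality,

$$\operatorname{Re}\big(e^{-\mathrm i\vartheta}[Py,y]\big)\le\sum_{i,j}\pi_{ij}H_\vartheta(\cosh u_{ij})\le\beta H_\vartheta(1/\beta). \tag{20}$$

Put $\beta_0:=1-a/d=1/\cosh u_0$. The spectral gap gives

$$\beta=\chi^\top P\chi/N\le\chi_{\rm m}^2+\beta_0(1-\chi_{\rm m}^2)=\beta_0+(a/d)\chi_{\rm m}^2.$$

If $\beta\le\beta_0$, then $1/\beta=\cosh u$ for some $u\ge u_0$. If $\beta>\beta_0$, then

$$\beta H_\vartheta(1/\beta)\le\beta H_\vartheta(1/\beta_0)\le\beta_0H_\vartheta(1/\beta_0)+(\beta-\beta_0)/\beta_0.$$

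In both cases, (19) and (20), maximized over $\vartheta$, yield

$$|[Ay,y]|=|b+d[Py,y]|\le R(s)+(a/\beta_0)\chi_{\rm m}^2.$$

Finally, the Cauchy-Schwarz and Jensen inequalities give

$$\chi_{\rm m}\le\|y\|_2\Big(\frac1N\sum_i|y_i|^{p-2}\Big)^{1/2}\le\|y\|_2.\qquad∎$$

*Proof of Theorem 2(i).* Let $s=1-2/p<s^\star$ and $r_2:=\max_{\lambda\in[a,2d]}|1-\omega\lambda|<1$. By Lemma 1, we can take $h:=c(s^\star-s)$ with $c$ so small that

$$1-h\ge R(s)+h,\qquad 1-h\ge(1+r_2)/2.$$

Let $\Lambda\in\mathbb C$ with $|\Lambda|=1-h$. Let $y_{\rm m}=0$ and $\|y\|_p=1$, and set $v:=(\Lambda I-A)y$. On zero-average vectors, $A$ has $\ell^2$ norm at most $r_2$. Hence

$$\|y\|_2^2\le\|y\|_2\le\frac{2\|v\|_2}{1-r_2}\le C\|v\|_p.$$

Lemma 2 now gives

$$1-h=|[v,y]+[Ay,y]|\le R(s)+C\|v\|_p,$$

and so $\|v\|_p\ge h/C$.

Thus the restriction of $A$ to zero-average vectors has resolvent of $\ell^p$ norm at most $C/h$ on the circle $|\Lambda|=1-h$. This circle encloses its spectrum. Cauchy's formula and $\|\Pi\|_p\le2$ yield

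$$\|A^t\Pi\|_p\le\frac C{s^\star-s}\big(1-c(s^\star-s)\big)^t, \tag{21}$$

which is the claim. ∎

*Proof of Theorem 2(ii).* Define $p'<p^\star$ by $1-2/p'=s^\star(1-1/\log N)$. Then $N^{1/p'-1/p^\star}\le\sqrt e$. By (2),

$$\|A^t\Pi\|_p\le\sqrt e\,N^{1/p^\star-1/p}\|A^t\Pi\|_{p'}.$$

Apply (21) with exponent $p'$. ∎

### C. The Limiting Exponent

*Proof of Theorem 2(iv).* First take $d=1/6$, $s=1/2$ and $u>0$. Put $T:=\sinh^2(u/2)$ and $E:=\cosh u=1+2T$. Since $6b=2-3\sqrt3\,\mathrm i$, the inequality $|1-\omega\lambda|<1$ is equivalent to

$$\cos^2\varphi+T+4E\sqrt{1+T}\cos\varphi-6E\sqrt{3T}\sin\varphi<5E^2. \tag{22}$$

Let $k:=3+8T$. By Young's inequality,

$$4E\sqrt{1+T}\cos\varphi\le(k-1)\cos^2\varphi+\frac{4E^2(1+T)}{k-1},\qquad -6E\sqrt{3T}\sin\varphi\le k\sin^2\varphi+\frac{27E^2T}k.$$

So the left side of (22) is at most

$$k+T+\frac{4E^2(1+T)}{k-1}+\frac{27E^2T}k=5E^2-\frac{12T^3(5+12T)}{(1+4T)(3+8T)}.$$

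This proves (22).

For $d<1/6$, the number $1-\omega\lambda$ is a proper convex combination of $1$ and its value at $d=1/6$. Its modulus is again less than $1$. Since this modulus tends to $|b|<1$ as $u\to\infty$, compactness gives $R(1/2)<1$. Hence $s^\star>1/2$, that is, $p^\star>4$.

Now fix $s\in(1/2,1)$, and choose $\varphi=-\sqrt3\,su$, so that $su+\mathrm i\varphi=2su\bar\omega$. As $u\to0$,

$$\omega\lambda=\tfrac d2u^2(\omega-4s^2\bar\omega)+O(u^4),\qquad |1-\omega\lambda|^2=1+\tfrac d2(4s^2-1)u^2+O(u^4).$$

Since $u_0\to0$ as $a\to0$, we have $R(s)>1$, and hence $s^\star<s$, for all small $a$. Therefore $p^\star\to4$. ∎

## VI. Illustrative Examples

### A. Sharpness of the Euclidean Constants

We justify the last column of the table. Taking $t=0$ in (8) shows that $\alpha\ge1$. The costs $f_i=\mu\theta^2/2$ admit the unperturbed solution $x^t=(1-\gamma\mu)^t\mathbf 1$, $z^t=0$, so $r\ge1-\gamma\mu$. For the same costs, Theorem 1(ii) gives $\rho\ge1/(\gamma\mu)$.

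For the remaining two entries, take $K=\lambda\Pi$ with $\lambda\in(0,1/2]$. Then $g=\lambda(1-\lambda)\ge\lambda/2$, and every value $g\in(0,1/4]$ occurs.

*The stepsize.* Let $N\ge5$, $f_1=f_2=-\ell\theta^2/2$, and $f_i=\ell\theta^2/2$ for $i\ge3$. Then $F$ is strongly convex. The states in which $x$ and $z$ are multiples of $(1,-1,0,\dots,0)$ form an invariant plane of the unperturbed system. On this plane it acts by

$$\begin{bmatrix}1-\lambda+\gamma\ell&-\lambda\\ \lambda&1\end{bmatrix},$$

whose determinant is $1-g+\gamma\ell$. So (8) fails for $\gamma\ge g/\ell$.

*The gain $\tau$.* Let $N$ be even, let $v\in\{\pm1\}^N$ have zero average, and put $f_i=(\mu+(\ell-\mu)v_i)\theta^2/2$. Then $F=\mu\theta^2/2$. For $x:=v-(\kappa-1)\mathbf 1$, the vector $\Phi(x)$ has zero average. Hence $x$, together with

$$z:=-v-\gamma\Phi(x)/\lambda,\qquad w:=0,\qquad \nu:=-\lambda v,$$

is a constant solution of (4). By (3), its distance to $\mathcal A^\star$ is at least $\kappa-1+6/7\ge6\kappa/7$. Since $\|\delta\|_2=\lambda\le2g$, we get $\tau\ge3\kappa/(7g)$ for every $\gamma$.

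### B. A Network That Amplifies Small Perturbations

We prove Theorem 2(iii). The network consists of layers of geometrically increasing size. For $p>p^\star$, a small oscillating perturbation of the largest layers sustains an oscillation of unit size in the smallest one.

Let $(u,\varphi)$ attain $R(s^\star)=1$, and set

$$\lambda:=\lambda(s^\star,u,\varphi),\qquad \Lambda:=1-\omega\lambda,\qquad q:=e^{2u}.$$

Thus $|\Lambda|=1$ and $q>1$.

*The network.* Let $n_0:=1$ and $n_{j+1}:=\lceil qn_j\rceil$. Let $L$ be the largest index with $n_0+\dots+n_L\le N$, and enlarge $n_L$ to obtain equality. Split the agents into layers of sizes $n_0,\dots,n_L$. Then $q^j\le n_j\le Cq^j$ and $q^L\le N\le Cq^L$. We assume that $N$ is large enough for $L\ge4$.

Put $\sigma_j:=dqn_j/(1+q)$ for $0\le j<L$, and $\sigma_{-1}=\sigma_L:=0$. Since $\sigma_{j-1}\le dn_j/(1+q)$, we have

$$d_j:=(\sigma_{j-1}+\sigma_j)/n_j\le d.$$

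Join every agent of layer $j$ to every agent of layer $j+1$ with weight $\sigma_j/(n_jn_{j+1})$. Join distinct agents within layer $j$ with weight $(d-d_j)/n_j$, omitting edges of weight zero.

The resulting Laplacian satisfies $K_{ii}\le d$. It acts as $dI$ on vectors that sum to zero on each layer. The orthogonal complement of these consists of the vectors $\psi$ with a constant value $\psi_j$ on each layer $j$. For such vectors,

$$(K\psi)_j=\frac{\sigma_j}{n_j}(\psi_j-\psi_{j+1})+\frac{\sigma_{j-1}}{n_j}(\psi_j-\psi_{j-1}). \tag{23}$$

*The spectral gap.* Let $\psi$ be real and constant on layers, with $\psi_L=0$. By Young's inequality,

$$(\psi_j-\psi_{j+1})^2\ge(1-q^{-1/2})\psi_j^2-(q^{1/2}-1)\psi_{j+1}^2.$$

Multiplying by $\sigma_j$ and summing over $j<L$ gives

$$\psi^\top K\psi\ge d\,\frac{(\sqrt q-1)^2}{1+q}\sum_jn_j\psi_j^2=d\Big(1-\frac1{\cosh u}\Big)\psi^\top\psi\ge a\,\psi^\top\psi.$$

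As $d>a$, the Rayleigh quotient of $K$ is at least $a$ on a subspace of $\mathbb R^N$ of codimension one. By the Courant-Fischer theorem, $K\in\mathcal K_N(a,d)$.

*An approximate eigenvector.* For $1\le j<L$, the coefficients in (23) are $dq/(1+q)$ and $d/(1+q)+O(q^{-j})$. Without the error term, the equation $(K\psi)_j=\lambda\psi_j$ becomes

$$q\psi_{j+1}-2e^u\cosh(s^\star u+\mathrm i\varphi)\,\psi_j+\psi_{j-1}=0. \tag{24}$$

Its characteristic roots are $\varrho_\pm=e^{-u\pm(s^\star u+\mathrm i\varphi)}$. They satisfy

$$|\varrho_-|<\varrho:=|\varrho_+|=q^{-1/p^\star}.$$

We define $\psi_0,\dots,\psi_{L-2}$ according to the value of $p$.

- If $p>p^\star$, put $\psi_0:=1$ and solve $(K\psi)_j=\lambda\psi_j$ successively for $0\le j\le L-3$. In a norm adapted to the eigenvectors of the transfer matrix of (24), the $j$-th exact transfer matrix has norm at most $\varrho(1+Cq^{-j})$. The product of the factors $1+Cq^{-j}$ converges, so $|\psi_j|\le C\varrho^j$.
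- If $p=p^\star$, put $\psi_j:=\min\{j,L-j\}\varrho_+^j$. The prefactor changes by at most $1$ between layers, and $\varrho_+^j$ solves (24). So, for $0\le j\le L-3$,
$$|(K\psi)_j-\lambda\psi_j|\le C(1+jq^{-j})\varrho^j\le C\varrho^j.$$

In both cases, set $\psi_L:=0$ and choose $\psi_{L-1}$ so that $\psi_{\rm m}=0$. Since $|\psi_j|\le C(L-j)\varrho^j$ for $j\le L-2$, and $q\varrho>1$,

$$|\psi_{L-1}|\le Cq^{-L}\sum_{j\le L-2}(L-j)(q\varrho)^j\le C\varrho^L.$$

The residual $v:=(\Lambda I-A)\psi=\omega(K-\lambda I)\psi$ has zero average. On the last three layers, its entries have modulus at most $C\varrho^L\le CN^{-1/p^\star}$.

If $p>p^\star$, then $v$ vanishes on all other layers, while $\|\psi\|_p\ge N^{-1/p}$. Hence

$$\|\psi\|_p/\|v\|_p\ge cN^{1/p^\star-1/p}. \tag{25}$$

If $p=p^\star$, then $1\le n_j\varrho^{jp}\le C$. This gives $N\|v\|_p^p\le CL$ and $N\|\psi\|_p^p\ge cL^{p+1}$. Hence

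$$\|\psi\|_p/\|v\|_p\ge cL\ge c\log N. \tag{26}$$

*The costs and the solution.* Let $f_i=\theta^2/2$ on the last layer and $f_i=0$ elsewhere. Then $\ell=1$, and $F$ is strongly convex with modulus $n_L/N\ge c$. Also $\Theta=\{0\}$ and $\zeta(0)=0$. Define real signals by

$$x^t+\bar\omega z^t:=\Lambda^t\psi,\qquad w^t+\bar\omega\nu^t:=\Lambda^tv.$$

All four have zero average. Since $x^t$ vanishes on the last layer, $\Phi(x^t)=0$. Therefore (6) holds for every $\gamma>0$.

At all times, $|(x^t,z^t)|_{\mathcal A^\star}=\|\psi\|_p$ and $\|\delta^t\|_p=\|v\|_p$. Letting $t\to\infty$ in (8) gives $\tau\ge\|\psi\|_p/\|v\|_p$. The claim follows from (25) and (26). ∎

## VII. Conclusions

For problem (1) and small stepsizes, the Wang-Elia algorithm is exponentially ISS with linear gains exactly when the global cost satisfies an error bound. The Euclidean estimate has constants of optimal order that depend on the network only through $g$. In stronger norms, uniformity in $N$ holds exactly below the exponent $p^\star(a,d)$. The polynomial growth above $p^\star$ is caused by the integral gain, and lowering that gain removes it.

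Three points remain open. The upper and lower bounds for $p\ge p^\star$ differ by up to a factor $\log^2N$. Theorem 2 is limited to weighted degrees below $1/2$. For vector variables, our overshoot bound has an extra factor $\sqrt\kappa$.
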